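# Layered Coded Caching under a Cache Budget: The Exact Trade-off for Uncoded Placement with Any Number of Files, and for All Linear Schemes with $N\ge 3K^2/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a server that delivers layered descriptions of $N$ files to $K$ users with unequal distortion requirements, and divides a total cache budget among them. Ibrahim, Zewail and Yener determined the minimum worst-case delivery load under uncoded placement for $N\ge K$. We strengthen their theorem in two directions. First, we determine the load under uncoded placement and arbitrary delivery for all $N$ and $K$. Second, we show that the same load is optimal among all schemes with linear placement and linear delivery when $N\ge 3K^2/2$. If the caches code across layers but not across files, $N\ge K$ suffices. The optimal memory allocation is an explicit threshold policy, which corrects the one given previously.

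## I. Introduction

Video is watched on devices that need very different reconstruction qualities, and the storage on these devices can relieve the network at peak hours. Coded caching [1] fills the caches so that one transmission later serves several users.

For equal quality requirements, references [2], [3] have characterized the optimal load under uncoded placement. Coded placement can do strictly better [1], [5]. Reference [4] has bounded its gain by a factor of $2.00884$. It has also shown that the gain vanishes as $N\to\infty$ when $K\le5$, and in certain memory ranges for larger $K$. Exact results for linear codes with three users appear in [6], [7], and reference [8] has studied a row-wise class of coded placements.

For unequal distortion requirements and fixed cache sizes, reference [9] has proposed layered schemes and a cut-set bound. The two-user case has been solved in [9], [10]. The closest work to ours is [11], in which the server also chooses the cache sizes under a total budget. Its main result, [11, Theorem 1], gives the optimal load when $N\ge K$ and each user stores uncoded pieces of the layers it needs.

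In this work, we keep the layered model of [11] and relax each of these two assumptions.

- Theorem 1 gives the optimal load under uncoded placement for every $N$ and $K$. The main step is to construct one demand vector that is worst-case for all layers at once.
- Theorem 2 shows that linear placement with linear delivery cannot lower this load when $N\ge3K^2/2$. For caches that do not mix different files, this holds for every $N\ge K$.

To our knowledge, the statement for $N\ge 3K^2/2$ has not appeared in the literature even for equal distortion requirements. We also show that the explicit allocation given in [11] can miss the optimum by an unbounded factor. Our converses concern the delivery of layered descriptions. They do not cover other source codes, nonlinear placement, or coded placement with nonlinear delivery.

*Notation:* $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$, and $\binom ab=0$ for $b>a$. Boldface letters denote vectors and tuples.

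## II. System Model

A server holding $N$ independent files is connected to $K$ users by an error-free multicast link. As in [11], each file is compressed by a successive refinement code. The distortion requirements $D_1\ge\dots\ge D_K$ correspond to rates $r_1\le\dots\le r_K$.

Set $r_0=0$ and $f_l=r_l-r_{l-1}$. Layer $l$ of each file consists of $f_lF$ symbols, and all symbols are independent and uniform. Given a demand vector $\boldsymbol d\in[N]^K$, user $k$ must recover layers $1,\dots,k$ of file $d_k$. Layer $l$ is therefore needed by the $K_l=K-l+1$ users in $\mathcal U_l=\{l,\dots,K\}$.

The caches are filled before $\boldsymbol d$ is known. The server chooses their sizes, subject to a total of at most $m_{\rm tot}NF$ symbols, where $0\le m_{\rm tot}\le\sum_k r_k$. A load $R$ is achievable if every demand can be served with $RF$ transmitted symbols and vanishing error probability as $F\to\infty$. Rounding terms of order $o(F)$ are ignored.

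**Definition 1.** A placement is *uncoded* if each cache is a subset of the library symbols. The infimum of the achievable loads under uncoded placement and arbitrary delivery is $R^*_{\rm unc}(m_{\rm tot},\boldsymbol r)$.

This class contains that of [11], since a user may now store layers it does not need.

**Definition 2.** A scheme is *linear* if the symbols belong to a finite field and all cached and transmitted symbols are linear combinations of library symbols. It is *file-wise* if, in addition, each cached combination involves only one file. The infima of the achievable loads, over all finite fields, are $R^*_{\rm lin}(m_{\rm tot},\boldsymbol r)$ and $R^*_{\rm fw}(m_{\rm tot},\boldsymbol r)$, respectively.

A file-wise cache may mix the layers of a file freely.

## III. The Caching Scheme

We apply the scheme of [3] to each layer, with a parameter $t_l\in[0,K_l]$ for layer $l$. Non-integer values are obtained by memory sharing.

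### A. Placement Phase

Layer $l$ of every file is split evenly among the $t_l$-subsets of $\mathcal U_l$, and each user stores the pieces whose subset contains it. User $k$ then stores $NF\sum_{l\le k}t_lf_l/K_l$ symbols, and the budget used is $\sum_l t_lf_l$.

### B. Delivery Phase

Consider this placement for $s$ users, $N$ files of unit size, and integer parameter $t\in\{0,\dots,s\}$. Reference [3] has shown that every demand can be served by XORs of pieces, with load at most

$$
\chi_s(t)=\frac{\binom{s}{t+1}-\binom{s-\min\{N,s\}}{t+1}}{\binom st}
=\sum_{i=1}^{\min\{N,s\}}\frac{\binom{s-t}{i}}{\binom si}. \tag{1}
$$

For $N\ge s$, this equals $(s-t)/(t+1)$. We extend $\chi_s$ to $[0,s]$ by linear interpolation. The second expression shows that it is convex and strictly decreasing.

Serving the layers separately gives the load $\sum_l f_l\chi_{K_l}(t_l)$. The scheme has uncoded placement, and is also a file-wise linear scheme over $\mathbb F_2$.

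## IV. Formulation

The best load of this scheme is

$$
\bar R(m_{\rm tot})=\min\Big\{\sum_{l=1}^K f_l\chi_{K_l}(t_l):\ \sum_{l=1}^K f_lt_l=m_{\rm tot},\ 0\le t_l\le K_l\Big\}. \tag{2}
$$

We set $\bar R(m)=0$ for $m>\sum_kr_k$. For $j\in[K_l]$, define the slope

$$
\sigma_{l,j}=\chi_{K_l}(j-1)-\chi_{K_l}(j).
$$

It is positive and nonincreasing in $j$. When $N\ge K_l$, it equals $(K_l+1)/(j(j+1))$.

**Threshold policy.** List the pairs $(l,j)$ by nonincreasing slope, breaking ties in favor of smaller $j$. Start with all $t_l=0$. At pair $(l,j)$, raise $t_l$ from $j-1$ to $j$, at memory cost $f_l$. Stop when the budget is spent, possibly partway through a pair. The slope of the pair at which the procedure stops is the *threshold*.

For $\lambda>0$, let

$$
g_s(\lambda)=\min_{t\in\{0,\dots,s\}}\{\chi_s(t)+\lambda t\},\qquad G(\lambda)=\sum_{l=1}^Kf_l\,g_{K_l}(\lambda).
$$

Note that $g_0=0$ and $g_s(\lambda)\le\lambda s$.

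**Lemma 1.** *The threshold policy solves (2), and its threshold $\lambda$ satisfies $\bar R(m_{\rm tot})=G(\lambda)-\lambda m_{\rm tot}$.*

*Proof.* Every feasible point of (2) has value at least $G(\lambda)-\lambda m_{\rm tot}$. Under the policy, $\chi_{K_l}$ decreases at rate at least $\lambda$ to the left of $t_l$, and at rate at most $\lambda$ to its right. Hence $t_l$ minimizes $\chi_{K_l}(t)+\lambda t$ for each $l$, and equality holds. ∎

## V. Optimal Cache Allocation

We first remove the assumption $N\ge K$.

**Theorem 1.** *For all $N$, $K$, $\boldsymbol r$ and $m_{\rm tot}\in[0,\sum_kr_k]$,*

$$
R^*_{\rm unc}(m_{\rm tot},\boldsymbol r)=\bar R(m_{\rm tot}).
$$

*Proof.* Section III gives achievability. Appendix A shows that every uncoded placement satisfies $R+\lambda m_{\rm tot}\ge G(\lambda)$ for all $\lambda>0$. Lemma 1 completes the proof. ∎

For $N\ge K$, the curve $\bar R$ is the lower convex envelope in [11, Theorem 1]. Next, we allow coded placement.

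**Theorem 2.** *Let $N\ge K$. For all $\boldsymbol r$ and $m_{\rm tot}\in[0,\sum_kr_k]$, the following hold.*

*(a) $R^*_{\rm fw}(m_{\rm tot},\boldsymbol r)=\bar R(m_{\rm tot})$.*

*(b) If $N\ge3K^2/2$, then $R^*_{\rm lin}(m_{\rm tot},\boldsymbol r)=\bar R(m_{\rm tot})$. The same equality holds if the threshold policy gives $t_1>0$ and $N\ge2K^2/\lceil t_1\rceil$.*

*(c) For every $N\ge K$,*

$$
\bar R\Big(\frac{N\,m_{\rm tot}}{N-K+1}\Big)\le R^*_{\rm lin}(m_{\rm tot},\boldsymbol r)\le\bar R(m_{\rm tot}).
$$

All three parts follow from one inequality, proved in Appendix B. The number $\delta$ in it measures how much the caches code across files.

**Proposition 1.** *Let $N\ge K$ and $\lambda>0$. Put $T=\lceil g_K(\lambda)/\lambda\rceil$ and $b_t=\min\{\lambda,1/t\}$. For every linear scheme of load $R$, there is a number $\delta$ such that*

$$
R+\lambda m_{\rm tot}\ge G(\lambda)+\Big(\frac{Nb_T}{K}-\lambda\Big)\delta,
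\qquad 0\le\delta\le\frac{(K-1)m_{\rm tot}}{N-K+1}. \tag{3}
$$

*For a file-wise scheme, $\delta=0$.*

*Proof of Theorem 2.* Section III gives the upper bounds. Part (a) follows from (3) and Lemma 1.

For (c), let $m'=Nm_{\rm tot}/(N-K+1)$. The claim is trivial if $m'>\sum_kr_k$. Otherwise, (3) gives $R\ge G(\lambda)-\lambda m'$, and we take $\lambda$ to be the threshold for $m'$.

For (b), let $\lambda$ be the threshold for $m_{\rm tot}$. The last term of the load bound in (3) is nonnegative whenever

$$
N\ge K\max\{1,\lambda T\}. \tag{4}
$$

If $K=1$, then $\lambda=T=1$ and (4) holds. Let $K\ge2$. Every slope is at most $(K+1)/2$, and $g_K(\lambda)\le(K-1)/2+\lambda$.

- If $\lambda\ge(K-1)/2$, then $T\le2$, so $\lambda T\le K+1\le3K/2$.
- If $\lambda<(K-1)/2$, then $\lambda T<g_K(\lambda)+\lambda<3(K-1)/2$.

Thus $N\ge3K^2/2$ implies (4). Finally, if $j=\lceil t_1\rceil\ge1$, then $\lambda\le\sigma_{1,j}=(K+1)/(j(j+1))$. Therefore

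$$
\lambda T<g_K(\lambda)+\lambda\le\frac{K-j}{j+1}+(j+1)\lambda\le\frac{2K}{j}.
$$

Since $2K/j\ge1$, the condition $N\ge2K^2/j$ also implies (4). ∎

**Corollary 1.** *Consider the system of [1], in which users request whole files and each cache holds $M$ files. The Maddah-Ali–Niesen scheme is optimal among linear schemes if $N\ge3K^2/2$, or if $2K\le M\le N$.*

*Proof.* Apply Theorem 2(b) with all $r_k=1$ and $t_1=m_{\rm tot}=KM/N$. ∎

**Remark 1.** For equal requirements, the entropy inequality behind [4, Theorem 4] appears to yield the file-wise statement as well. We claim no novelty for that special case of Theorem 2(a).

## VI. Discussion and Numerical Results

### A. Systems with Fewer Files than Users

**Example 1.** Let $N=2$, $K=3$ and $\boldsymbol r=[0.5,0.7,1]$. The slopes are $1,\frac23,\frac13$ in layer 1, then $\frac32,\frac12$ in layer 2, and $1$ in layer 3. The optimal trade-off under uncoded placement has the following corner points.

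| $m_{\rm tot}$ | $0$ | $0.2$ | $1$ | $1.5$ | $1.7$ | $2.2$ |
|---|---|---|---|---|---|---|
| $\bar R$ | $1.7$ | $1.4$ | $0.6$ | $4/15$ | $1/6$ | $0$ |

Layer 2 receives memory before the base layer. Thus the ordering $t_1\ge\dots\ge t_K$, which is optimal for $N\ge K$, can fail when $N<K$.

### B. The Order of Memory Allocation

The envelope stated in [11, Theorem 1] is correct. However, the explicit policy in its proof raises every layer to $t_l=1$ before raising any layer further. This need not attain the envelope.

**Example 2.** Let $N\ge K=6$, $\boldsymbol r=[\frac12,\dots,\frac12,1]$ and $m_{\rm tot}=1$. That policy gives $t_1=t_6=1$ and load $5/4$. The policy of Section IV gives $t_1=2$, $t_6=0$ and load $7/6$.

The ratio is unbounded in $K$. For an integer $a\ge3$, take $N\ge K=a^2$, $r_1=\dots=r_{K-1}=1/a$ and $r_K=m_{\rm tot}=1$. Setting all $t_l=1$ gives load $(a^2-1)/(2a)$. Setting $t_1=a$ and $t_K=0$ gives $\frac{a-1}{a+1}+1-\frac1a<2$.

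### C. Coding across Files

Theorem 2(b) needs some condition beyond $N\ge K$. For $N=K\ge2$ and all $r_k=1$, the linear scheme of [5] achieves load $K-1$ at $m_{\rm tot}=1/K$. This is smaller than $\bar R(1/K)=K-(K+1)/(2K)$. We do not claim that the quadratic condition is the best possible.

## VII. Conclusion

For layered files and a total cache budget, we have determined the optimal worst-case load under uncoded placement for all numbers of files and users. The same load is optimal among file-wise linear schemes for $N\ge K$, and among all linear schemes for $N\ge3K^2/2$. In each case, it is attained by serving the layers separately and allocating memory in order of slope. We leave open the smallest library size for the linear result, and its extension to nonlinear schemes.

## Appendix A: Converse for Theorem 1

Fix an uncoded placement, an ordering of the users, and a demand vector. Call a library symbol *exposed* if some user requests it, and neither that user nor any earlier user stores it. The following is the acyclic bound used in [2], [3].

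**Lemma 2.** *The number of exposed symbols is at most $RF+o(F)$.*

*Proof.* Give a decoder the transmission and all symbols that are not exposed. It simulates the users in order. Any exposed symbol in the current user's cache is requested by an earlier user, so it has already been decoded. The decoder therefore knows this cache and can decode the current request. It eventually recovers all exposed symbols, which are independent of the remaining library symbols. Fano's inequality gives the claim. ∎

Call the first $\min\{N,K_l\}$ members of $\mathcal U_l$ in the ordering the *leaders* of layer $l$.

**Lemma 3.** *For every ordering, there is a demand vector under which the leaders of each layer request distinct files.*

*Proof.* Assign demands to users $K,K-1,\dots,1$ in turn. Suppose the claim holds for the layers above $l$.

If user $l$ is not a leader of layer $l$, then layers $l$ and $l+1$ have the same leaders, and any $d_l$ will do. Otherwise, layer $l$ has at most $N-1$ other leaders. They are all leaders of layer $l+1$, so their requests are distinct. Choose $d_l$ different from these requests. ∎

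Now choose the ordering uniformly at random. Take the demand vector of Lemma 3, and relabel its files by an independent uniform permutation of $[N]$.

Consider a symbol in layer $l$ of file $j$, stored by a set $\mathcal S$ of $t$ users. Put $s=K_l$ and $s'=|\mathcal U_l\cup\mathcal S|\ge s$. First suppose $t\le s$. For $i\le\min\{N,s\}$, let $\mathcal E_i$ be the event that the first $i$ members of $\mathcal U_l\cup\mathcal S$ lie outside $\mathcal S$. Then

$$
\Pr(\mathcal E_i)=\prod_{a=0}^{i-1}\Big(1-\frac{t}{s'-a}\Big)^+\ge\prod_{a=0}^{i-1}\Big(1-\frac{t}{s-a}\Big)^+=\frac{\binom{s-t}{i}}{\binom si}.
$$

The symbol is exposed if $\mathcal E_i$ occurs and the $i$th leader of layer $l$ requests file $j$. Given the ordering, these request events are disjoint for different $i$, and each has probability $1/N$. By (1),

$$
\Pr(\text{the symbol is exposed})\ge\frac{\chi_s(t)}{N}\ge\frac{g_s(\lambda)-\lambda t}{N}.
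$$

The final bound also holds for $t>s$, where it is negative.

Sum over all symbols. Layer $l$ has $Nf_lF$ symbols in the library, and the values of $t$ add up to at most $m_{\rm tot}NF$. Lemma 2 then gives $R\ge G(\lambda)-\lambda m_{\rm tot}$. ∎

## Appendix B: Proof of Proposition 1

With coded caches, a symbol no longer has a set of users storing it. We define ranks $w_t$ that take the place of the number of symbols stored by at least $t$ users. We then apply the same rank inequality to the caches and to the transmission.

### A. A Rank Lemma

Let $V$ be a finite-dimensional vector space over a field containing distinct elements $z_1,\dots,z_K$. For $y\in V$, write

$$
e_{k,t}(y)=(y,z_ky,\dots,z_k^{t-1}y)\in V^t.
$$

For a tuple $\boldsymbol Y=(Y_1,\dots,Y_K)$ of subspaces of $V$, let $\boldsymbol Y_{-k}$ be the tuple with $Y_k$ replaced by $\{0\}$. Define

$$
L_t(\boldsymbol Y)=\sum_{k=1}^Ke_{k,t}(Y_k),\qquad \psi_t(\boldsymbol Y)=\dim L_t(\boldsymbol Y),\qquad\psi_0=0.
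$$

Omitting the argument $\boldsymbol Y$, define also

$$
\begin{aligned}
w_t&=\psi_t-\psi_{t-1}, & B_t&=\{y\in V:(0,\dots,0,y)\in L_t\},\\
c_t&=(t+1)\psi_t-t\psi_{t+1}, & C_{k,t}&=\{y\in V:e_{k,t}(y)\in L_t\},\\
u_{k,t}&=\psi_t(\boldsymbol Y)-\psi_t(\boldsymbol Y_{-k})\ge0.
\end{aligned}
$$

The sequence $(w_t)$ is a classical invariant. It encodes the observability indices of a linear system [12], or equivalently the splitting type of a vector bundle on the projective line [13]. Part (a) below is standard in that setting. We prove all the properties we need.

**Lemma 4.** *For every tuple and every $t\ge1$:*

*(a) $w_t=\dim B_t$ and $w_{t+1}\le w_t$.*

*(b) $\sum_ku_{k,t}\le c_t$.*

*(c) $\dim C_{k,t}=w_t+u_{k,t-1}$ and $\sum_ku_{k,t-1}\le\psi_t-tw_t$.*

*(d) The map $(y_k)_k\mapsto\sum_ke_{k,t}(y_k)$ on $\bigoplus_kC_{k,t}$ has a kernel of dimension at most $(K-t)w_t$.*

*Proof.* (a) Deleting the last coordinate maps $L_t$ onto $L_{t-1}$, with kernel isomorphic to $B_t$. If $\sum_ke_{k,t+1}(y_k)=(0,\dots,0,y)$, then deleting the first coordinate gives $\sum_ke_{k,t}(z_ky_k)=(0,\dots,0,y)$. Hence $B_{t+1}\subseteq B_t$.

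(b) By (a), $c_t=\psi_t-tw_{t+1}\ge0$ for every tuple. Let

$$
P_k=\{y\in Y_k:e_{k,t}(y)\in L_t(\boldsymbol Y_{-k})\},
$$

so that $\dim Y_k-\dim P_k=u_{k,t}$. For $i\in\{t,t+1\}$, any relation $\sum_ke_{k,i}(y_k)=0$ with $y_k\in Y_k$ has $y_k\in P_k$ for all $k$. Thus $\boldsymbol Y$ and $\boldsymbol P$ have the same relations at these two levels. By rank–nullity,

$$
\psi_i(\boldsymbol Y)=\psi_i(\boldsymbol P)+\sum_ku_{k,t},\qquad i\in\{t,t+1\}.
$$

Therefore $c_t(\boldsymbol Y)=c_t(\boldsymbol P)+\sum_ku_{k,t}\ge\sum_ku_{k,t}$.

(c) The map $(x_0,\dots,x_{t-1})\mapsto(x_{i+1}-z_kx_i)_{i=0}^{t-2}$ has kernel $e_{k,t}(V)$. It sends $e_{j,t}(y)$ to $(z_j-z_k)e_{j,t-1}(y)$, so it maps $L_t(\boldsymbol Y)$ onto $L_{t-1}(\boldsymbol Y_{-k})$. Hence

$$
\dim C_{k,t}=\psi_t(\boldsymbol Y)-\psi_{t-1}(\boldsymbol Y_{-k})=w_t+u_{k,t-1}.
$$

The second claim is (b) at level $t-1$, because $c_{t-1}=\psi_t-tw_t$. For $t=1$, both of its sides are zero.

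(d) The image is $L_t$, since $Y_k\subseteq C_{k,t}$. By (c), the domain has dimension at most $Kw_t+\psi_t-tw_t$. ∎

### B. Application to a Linear Scheme

Let $V_j$ be the space of linear forms in the symbols of file $j$, and let $V=\bigoplus_jV_j$. The forms in the first $k$ layers of file $j$ make up a subspace $E_{k,j}\subseteq V_j$ of dimension $r_kF$. The caches span subspaces $Z_k\subseteq V$, and the transmission for demand $\boldsymbol d$ spans a subspace $X\subseteq V$. They satisfy

$$
\sum_k\dim Z_k\le m_{\rm tot}NF,\qquad\dim X\le RF,\qquad E_{k,d_k}\subseteq X+Z_k.
$$

The inclusion is necessary because a form outside $X+Z_k$ is independent of everything user $k$ observes. Extending the field preserves these conditions and the file-wise property, so we may assume that the field has at least $K$ elements. Also, $0<g_K(\lambda)\le\lambda K$ gives $1\le T\le K$.

**Step 1: Removing files.** For $J\subseteq[N]$, let $\boldsymbol Z^J$ be the tuple of projections of the caches onto $\bigoplus_{j\notin J}V_j$. For $0\le q\le K-1$, let $\mathbb E_q$ denote the average over a uniform $q$-subset $J$ and a uniform file $j\notin J$. Put

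$$
\bar w_t(q)=\frac{\mathbb E_q\,w_t(\boldsymbol Z^J)}{(N-q)F}.
$$

As in Han's inequality [14], this quantity is nondecreasing in $q$. Indeed, $B_t(\boldsymbol Z^{J\cup\{j\}})$ contains the projection of $B_t(\boldsymbol Z^J)$, so

$$
w_t(\boldsymbol Z^{J\cup\{j\}})\ge w_t(\boldsymbol Z^J)-\dim\big(B_t(\boldsymbol Z^J)\cap V_j\big).
$$

The subtracted terms sum over $j\notin J$ to at most $w_t(\boldsymbol Z^J)$. Averaging proves the monotonicity.

Define

$$
\omega_t=\bar w_t(K-1),\quad a_t=\sum_{i=1}^t\omega_i,\quad A_q=\frac{\mathbb E_q\,\psi_T(\boldsymbol Z^J)}{F},\quad\delta=a_T-\frac{A_0}{N}.
$$

By Lemma 4(a), $\omega_1\ge\omega_2\ge\dots\ge0$. Since $A_0/N=\sum_{t\le T}\bar w_t(0)$, monotonicity gives $\delta\ge0$. Moreover,

$$
(N-K+1)a_T=A_{K-1}\le A_0\le Nm_{\rm tot}.
$$

This gives the upper bound on $\delta$ in (3), as well as

$$
a_T\le m_{\rm tot}+\delta. \tag{5}
$$

For file-wise caches, $\psi_T$ is additive over files. Then $A_q=(N-q)A_0/N$, and $\delta=0$.

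**Step 2: Using decodability.** Choose $\boldsymbol d$ uniformly among the vectors with distinct entries. Let $X_k=X\cap(Z_k+E_{k,d_k})$ and $\boldsymbol X=(X_1,\dots,X_K)$. Then $\psi_1(\boldsymbol X)\le RF$, and decodability gives

$$
X_k+Z_k=E_{k,d_k}+Z_k.
$$

Take a set $\mathcal S$ of users, a user $k\notin\mathcal S$, and $J=\{d_i:i\in\mathcal S\}$. We claim that

$$
\dim\sum_{i\in\mathcal S\cup\{k\}}e_{i,t}(X_i)-\dim\sum_{i\in\mathcal S}e_{i,t}(X_i)
\ \ge\ r_kF-\dim\big(C_{k,t}(\boldsymbol Z^J)\cap V_{d_k}\big). \tag{6}
$$

To see this, project away the files in $J$ in each coordinate of $V^t$, and then take the quotient by $L_t(\boldsymbol Z^J)$. This map annihilates $e_{i,t}(X_i)$ for every $i\in\mathcal S$. It gives $e_{k,t}(X_k)$ and $e_{k,t}(E_{k,d_k})$ the same image. That image has dimension $r_kF-\dim(C_{k,t}(\boldsymbol Z^J)\cap E_{k,d_k})$, which proves (6).

**Step 3: A bound at each level.** Apply (6) with $\mathcal S=[K]\setminus\{k\}$, so that its left side is $u_{k,t}(\boldsymbol X)$. Given $J$, the file $d_k$ is uniform over the other $N-K+1$ files. Also, $\sum_j\dim(C\cap V_j)\le\dim C$ for any subspace $C$. Lemma 4(c) therefore gives

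$$
\frac{\mathbb E\,u_{k,t}(\boldsymbol X)}F\ge r_k-\omega_t-\epsilon_k,
\qquad
\epsilon_k=\frac{\mathbb E_{K-1}\,u_{k,t-1}(\boldsymbol Z^J)}{(N-K+1)F},
$$

where $\epsilon_k\ge0$ and $\sum_k\epsilon_k\le a_t-t\omega_t$. The left side is nonnegative, so it is at least $(r_k-\omega_t)^+-\epsilon_k$. Applying Lemma 4(b) to $\boldsymbol X$ yields

$$
\frac{\mathbb E\,c_t(\boldsymbol X)}F\ge\sum_k(r_k-\omega_t)^+-(a_t-t\omega_t). \tag{7}
$$

**Step 4: A sharper bound at level $T$.** Add the spaces $e_{k,T}(X_k)$ one at a time, in a uniformly random order independent of $\boldsymbol d$. Applying (6) at each addition gives

$$
\frac{\mathbb E\,\psi_T(\boldsymbol X)}F\ge\sum_kr_k-\frac1{KF}\sum_{q=0}^{K-1}\sum_{k=1}^K\mathbb E_q\dim\big(C_{k,T}(\boldsymbol Z^J)\cap V_j\big). \tag{8}
$$

Restrict the map of Lemma 4(d) to $\bigoplus_k\bigoplus_{j\notin J}(C_{k,T}(\boldsymbol Z^J)\cap V_j)$. Its image lies in $\bigoplus_{j\notin J}(L_T(\boldsymbol Z^J)\cap V_j^T)$, where $V_j^T$ is the product of $T$ copies of $V_j$. Consequently,

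$$
\sum_k\sum_{j\notin J}\dim\big(C_{k,T}(\boldsymbol Z^J)\cap V_j\big)
\le\sum_{j\notin J}\dim\big(L_T(\boldsymbol Z^J)\cap V_j^T\big)+(K-T)w_T(\boldsymbol Z^J).
$$

Let $h_q=\mathbb E_q\dim(L_T(\boldsymbol Z^J)\cap V_j^T)/F$. Divide by $(N-q)F$, average over $J$, and use $\bar w_T(q)\le\omega_T$ to get

$$
\frac1F\sum_k\mathbb E_q\dim\big(C_{k,T}(\boldsymbol Z^J)\cap V_j\big)\le h_q+(K-T)\omega_T. \tag{9}
$$

Removing file $j$ maps $L_T(\boldsymbol Z^J)$ onto $L_T(\boldsymbol Z^{J\cup\{j\}})$, with kernel $L_T(\boldsymbol Z^J)\cap V_j^T$. Thus $h_q=A_q-A_{q+1}$ for $q\le K-2$. Since the spaces $V_j^T$ are independent, $h_{K-1}\le A_{K-1}/(N-K+1)=a_T$. Hence

$$
\sum_{q=0}^{K-1}h_q\le A_0-(N-K+1)a_T+a_T=Ka_T-N\delta.
$$

Together with (8) and (9), this gives

$$
\frac{\mathbb E\,\psi_T(\boldsymbol X)}F\ge\sum_kr_k-a_T-(K-T)\omega_T+\frac NK\delta. \tag{10}
$$

**Step 5: Combining the levels.** The definition of $c_t$ gives the telescoping identity

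$$
\psi_1=\sum_{t=1}^{T-1}\frac{c_t}{t(t+1)}+\frac{\psi_T}{T}.
$$

We have $c_t\ge0$, $0\le b_t-b_{t+1}\le1/(t(t+1))$ and $b_T\le1/T$. Therefore

$$
RF\ge\sum_{t=1}^{T-1}(b_t-b_{t+1})\,\mathbb E\,c_t(\boldsymbol X)+b_T\,\mathbb E\,\psi_T(\boldsymbol X). \tag{11}
$$

For $\theta\ge0$, define the integer-valued functions

$$
s(\theta)=|\{k:r_k>\theta\}|,\qquad\tau(\theta)=|\{t\in[T]:\omega_t>\theta\}|.
$$

All integrals below are over $\theta\in[0,\infty)$. For $t\le T$, the condition $\tau(\theta)<t$ is equivalent to $\theta\ge\omega_t$. Hence $\int\tau=a_T$, and

$$
\begin{aligned}
\sum_k(r_k-\omega_t)^+-(a_t-t\omega_t)&=\int(s-\tau)\,\mathbf 1\{\tau<t\},\\
\sum_kr_k-a_T-(K-T)\omega_T&=\int\Big[(s-\tau)\,\mathbf 1\{\tau<T\}+(s-K)\,\mathbf 1\{\tau=T\}\Big].
\end{aligned}
$$

Substituting (7) and (10) into (11), and adding $\lambda a_T$, we obtain

$$
R+\lambda a_T\ge\int\Phi(s,\tau)+\frac{Nb_T}{K}\delta, \tag{12}
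$$

where

$$
\Phi(s,\tau)=
\begin{cases}
b_{\tau+1}(s-\tau)+\lambda\tau,&\tau<T,\\
\lambda T-b_T(K-s),&\tau=T.
\end{cases}
$$

It remains to show that $\Phi(s,\tau)\ge g_s(\lambda)$. For all integers $0\le s\le K$ and $t\ge0$,

$$
b_{t+1}(s-t)+\lambda t\ge g_s(\lambda). \tag{13}
$$

Indeed, if $t\ge s$ or $b_{t+1}=\lambda$, the left side is at least $\lambda s$. Otherwise, it equals $\chi_s(t)+\lambda t$, because $N\ge K$. This settles the case $\tau<T$.

For $\tau=T$, we have $\lambda T\ge g_K(\lambda)$, so it suffices to prove

$$
g_s(\lambda)+b_T(K-s)\le g_K(\lambda).
$$

Let $t$ attain the minimum that defines $g_K(\lambda)$. If $t=K$, the left side is at most $\lambda s+\lambda(K-s)=g_K(\lambda)$. If $t<K$, then $\lambda t<g_K(\lambda)\le\lambda T$. So $t+1\le T$ and $b_T\le b_{t+1}$, and (13) gives

$$
g_s(\lambda)+b_T(K-s)\le b_{t+1}(K-t)+\lambda t\le g_K(\lambda).
$$

Finally, $s(\theta)=K_l$ on $[r_{l-1},r_l)$, and $s(\theta)=0$ for $\theta\ge r_K$. The integral in (12) is therefore at least $G(\lambda)$. Combining (12) with (5) proves (3). ∎
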